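\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pE}{\pi^{\rm E}}
\newcommand{\dE}{d^{\rm E}}
\newcommand{\PE}{P^{\rm E}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Structural Estimation of Markov Decision Processes with Unknown Shock Distribution: Global Convergence and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

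\begin{abstract}
We study the estimation of a dynamic discrete choice model when the distribution of the agent's private shocks is unknown. Existing finite-time guarantees take this distribution as given, almost always Gumbel. Existing semiparametric methods work on a finite state space or begin with a nonparametric regression on the state. We propose a single-loop algorithm that learns a linear reward and the effect of the shocks together, using observed decisions, a simulator and approximate policy evaluation. It converges globally, and it estimates the choice probabilities at the minimax rate up to a logarithmic factor. Neither the rate nor its constant depends on the state space. When the model is identified and sufficiently regular, one further least-squares step gives a $\sqrt n$-consistent, asymptotically normal estimate of the reward that attains the semiparametric information bound. The dynamics, in contrast, cannot be left unknown at a dimension-free cost, even under Gumbel shocks.
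\end{abstract}

\section{Introduction}

A structural model explains the decisions of a forward-looking agent by a reward function, a transition kernel and a distribution of private shocks. Its estimation is studied in econometrics under the name dynamic discrete choice (DDC), and in machine learning as inverse reinforcement learning (IRL); see \cite{RR} for a recent survey.

The nested fixed point algorithm of Rust \cite{Rust} solves a dynamic program for every trial parameter. The two-step and sequential estimators of \cite{HM,AM} avoid this by first estimating the choice probabilities, and \cite{AE} adapts them to large state spaces. In IRL, the maximum causal entropy model \cite{Ziebart} is the case of Gumbel shocks. For this case Zeng, Hong and Garcia \cite{ZHG} gave a single-loop algorithm with a finite-time stationarity guarantee, whose constant grows with the number of states, and showed that their objective is concave for linear rewards. Schlaginhaufen and Kamgarpour \cite{SK} proved $1/n$ statistical rates on general state spaces. Other known shock distributions and regularizers are treated in \cite{CGS,Jeon}.

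All of these methods take the shock distribution as known. In a dynamic model this distribution determines the option value of every future decision, so a wrong choice distorts both the estimated reward and the counterfactuals \cite{NT,CC}. Several papers therefore leave it unspecified. Norets and Tang \cite{NT} characterize identified sets for binary choice on finite state spaces. Buchholz, Shum and Xu \cite{BSX} treat binary choice with continuous states, starting from nonparametric regressions on the state. Norets and Shimizu \cite{NS} give a Bayesian method for multinomial choice, computed by Markov chain Monte Carlo. To our knowledge, no estimator with unknown shocks has had a finite-time guarantee that is free of the state space.

This paper provides one, for any finite number $m+1$ of actions and a reward with $p$ linear parameters. We use the computational model of \cite{ZHG}: the dynamics can be simulated, and a policy can be evaluated up to an error $\eapp$. After one pass over $n$ observed decisions, from any initial point, the mean squared error of the fitted choice probabilities is of order at most
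\[
\frac{p\log n}{n}+\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+m}}+\eapp^2 .
\]
Here $\beta$ is the smoothness of the map from action values to choice probabilities. The state space is arbitrary, no ergodicity is needed, and the statistical terms are optimal up to the logarithm. Under an identification condition we also recover the reward and predict behavior in new environments. With enough smoothness we obtain efficient $\sqrt n$ inference, a dynamic and multinomial counterpart of the Klein--Spady estimator \cite{KS}.

The main new ingredient is an update direction for the reward and the shocks that can be computed from one observed action and that, in expectation, points toward the true model from everywhere (Lemma~\ref{lem:key}). Several earlier ideas enter. That the optimality conditions are linear in the reward and in the shock quantiles, once the choice probabilities are fixed, is used in \cite{NT,BSX}. For static problems, related residual updates with an unknown link appear in the Isotron \cite{Isotron,KKKS} and in omniprediction \cite{OI,OKK}. We also use the performance difference identity \cite{KL} and the online Newton step \cite{HAK}.

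Sec.~\ref{sec:bg} describes the model, and Sec.~\ref{sec:approx} derives the estimating equation. Sec.~\ref{sec:alg} presents the algorithm, and Sec.~\ref{sec:theory} gives its rate and a matching lower bound. Sec.~\ref{sec:id} treats reward recovery, transfer and inference. Sec.~\ref{sec:off} shows that the simulator cannot be dispensed with. The longer proofs are in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Dynamic Discrete Choice Model}

The state space $\cS$ is a standard Borel space and $\cA=\{1,\dots,m+1\}$. The transition kernel is $P$, the initial distribution is $\rho$, and the discount factor $\gamma\in(0,1)$ is known. Put $H=1/(1-\gamma)$ and $Pf(s,a)=\int f(s')P(ds'|s,a)$. Action $a$ at time $t$ pays $r_{\theta^*}(s_t,a)+\epsilon_t(a)$, where
\[
r_\theta(s,a)=r_0(s,a)+\phi(s,a)^\top\theta,\qquad \theta\in\Theta\subset\R^p .
\]
The functions $r_0$ and $\phi$ are known, and $r_0$ fixes the scale of utility. The shock vectors $\epsilon_t\in\R^{m+1}$ are integrable, i.i.d.\ over time, and independent of the current state. Only the agent sees them. Their distribution is unknown, and their coordinates may be dependent.

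Let $G(q)=\E\max_a(q_a+\epsilon(a))$. The agent's action values and choice probabilities satisfy
\[
Q=r_{\theta^*}+\gamma PV,\qquad V(s)=G(Q(s)),\qquad \pE(s)=\nabla G(Q(s)),
\]
where $Q(s)$ and $\pE(s)$ are vectors indexed by actions.

Let $\PE$ be the state kernel under $\pE$, and let $\dE=(1-\gamma)\sum_t\gamma^t\rho(\PE)^t$. We observe $n$ independent pairs $(s_k,a_k)$ with $s_k\sim\dE$ and $a_k\sim\pE(s_k)$. Such pairs are obtained by reading each of $n$ trajectories at a geometric time, or from a cross-section of a stationary population. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\dE)$ norm, and $e_a$ for the $a$th unit vector.

\subsection{The Regularized Form of the Model}

Let $\Omega^*$ be the convex conjugate of $G$, a function on the simplex $\Delta(\cA)$. Then $G(q)=\max_x\{\ip{x,q}-\Omega^*(x)\}$. The agent thus behaves as if she chose probabilities $x$ at a cost $\Omega^*(x)$ \cite{HS,CGS}. Gumbel shocks give the negative entropy. The shocks affect behavior only through $\Omega^*$, so we estimate $w^*=(\theta^*,\Omega^*)$. This formulation also covers agents with an unknown information-processing cost that does not come from shocks.

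For $w=(\theta,\Omega)$ and a policy $\pi$, define
\[
Q^\pi_w=r_\theta+\gamma PV^\pi_w,\qquad V^\pi_w(s)=\ip{\pi(s),Q^\pi_w(s)}-\Omega(\pi(s)),\qquad J_w(\pi)=\E_{\rho}V^\pi_w .
\]
Derivatives of $\Omega$ are taken along the simplex. Let $\Pi$ be the orthogonal projection onto $\{z:\sum_az_a=0\}$. The \emph{optimality residual} of $\pi$ under $w$ is
\[
\cR^\pi_w(s)=\Pi Q^\pi_w(s)-\nabla\Omega(\pi(s)).
\]
For fixed $\pi$ it is affine in $w$. Its linear part, applied to a direction $v=(\vartheta,\omega)$, is
\begin{align}
R^\pi v(s)&=\Pi\Psi^\pi v(s)-\nabla\omega(\pi(s)),\label{eq:R}\\
\Psi^\pi v(s,a)&=\E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)^\top\vartheta-\sum_{t\ge1}\gamma^t\omega(\pi(s_t))\,\Big|\,s_0=s,\ a_0=a\Big].\nonumber
\end{align}
When $\pi=\pE$ we write $\cR^{\rm E}_w$ and $R$.

\subsection{Limitations of Existing Algorithms}

The concavity result in \cite{ZHG} rests on the identity $\log\pi=Q-V$, which is special to Gumbel shocks. A natural substitute for the likelihood is the agent's suboptimality,
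\begin{equation}\label{eq:F}
F(w)=\max_\pi J_w(\pi)-J_w(\pE).
\end{equation}
It is convex in $w$ and vanishes at $w^*$. However, it contains $\E\,\Omega(\pE(s))$, a nonlinear functional of the unknown choice probabilities. In a large state space each state is typically seen once, and a preliminary estimate of $\pE$ brings back the curse of dimensionality.

\section{Problem Approximation with Unknown Shocks}\label{sec:approx}

For $c>0$ let $\cX=\{x\in\Delta(\cA):\min_ax_a\ge c\}$. Let $\mathcal C(\ell,L)$ be the set of $C^2$ functions on $\cX$ with $|\Omega|\le L$, $|\nabla\Omega|\le L$ and $\ell I\preceq\nabla^2\Omega\preceq LI$.

\begin{assumption}[Bounded Reward]\label{as:r}
The set $\Theta$ is compact and convex and contains $\theta^*$. Moreover $|\phi|\le1$, and every $\theta\in\Theta$ satisfies $|\theta|\le\sqrt p$ and $|r_\theta|\le1$.
\end{assumption}

\begin{assumption}[Nondegenerate Shocks]\label{as:s}
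For known constants $c,\ell,L>0$, we have $\pE(a|s)\ge2c$ for all $(s,a)$, and $\Omega^*\in\mathcal C(2\ell,L/2)$.
\end{assumption}

Such constants exist whenever the shocks have a positive density and $\nabla G$ is continuously differentiable. In that case $\nabla^2\Omega^*$ is continuous and positive definite on the open simplex \cite[Theorem 2.1]{HS}, and action values at a state differ by at most $2H$. The constants then depend only on the shock distribution and on $H$.

From now on all policies take values in $\cX$, which does not change the agent's optimum. We write $\pi_w,Q_w,V_w$ for the optimal policy and values under $w$. Thus $\pi_{w^*}=\pE$ and $\cR^{\rm E}_{w^*}=0$.

To remove the obstacle in \eqref{eq:F}, we replace $\Omega(\pE(s))$ by the tangent to $\Omega$ at the model's own prediction $\pi(s)$. The tangent is linear in $\pE(s)$, so one observed action estimates it without bias. The error of this replacement is the Bregman divergence $B_\Omega(x,y)=\Omega(x)-\Omega(y)-\ip{\nabla\Omega(y),x-y}$. The next lemma shows that this error has a favorable sign.

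\begin{lemma}\label{lem:key}
Let $(s,a)$ be an observed pair. For every policy $\pi$ and every $w$ with $\Omega\in C^1(\cX)$,
\begin{equation}\label{eq:key}
\E\ip{e_a-\pi(s),\cR^\pi_w(s)}=(1-\gamma)\big(J_w(\pE)-J_w(\pi)\big)+\E B_\Omega(\pE(s),\pi(s)).
\end{equation}
Consequently, under Assumptions \ref{as:r} and \ref{as:s}, every $w\in\Theta\times\mathcal C(\ell,L)$ satisfies
\begin{equation}\label{eq:minty}
\E\ip{e_a-\pi_w(s),R^{\pi_w}(w^*-w)(s)}\ \ge\ \ell\,\|\pi_w-\pE\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the evaluation equations of the two policies gives
\begin{equation}\label{eq:pd}
V^{\pE}_w-V^\pi_w=(I-\gamma\PE)^{-1}h,
\end{equation}
where
\begin{equation}\label{eq:h}
h=\ip{\pE-\pi,Q^\pi_w}-\Omega(\pE)+\Omega(\pi)=\ip{\pE-\pi,\cR^\pi_w}-B_\Omega(\pE,\pi).
\end{equation}
Integrating \eqref{eq:pd} against $\rho$ proves \eqref{eq:key}. Now take $\pi=\pi_w$. The first-order condition for $\pi_w$ gives $\ip{\pE-\pi,\cR^\pi_w}\le0$ at every state. By \eqref{eq:key} at $w^*$, the optimality of $\pE$ and strong convexity, $\E\ip{\pE-\pi,\cR^\pi_{w^*}}\ge\ell\|\pi-\pE\|^2$. Subtracting gives \eqref{eq:minty}.
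\end{proof}

Inequality \eqref{eq:minty} holds at any distance from $w^*$, and this is the source of global convergence.

We approximate $\Omega^*$ by polynomials in the choice probabilities. For a degree $N\ge2$ let
\begin{gather*}
\cW=\Theta\times\{\Omega\in\mathcal C(\ell,L):\Omega\text{ is a polynomial of degree at most }N\},\\
D=p+\binom{N+m}{m},\qquad \alpha_N=\min_{(\theta,\Omega)\in\cW}\|\Omega-\Omega^*\|_{C^1(\cX)}.
\end{gather*}
Then $\cW$ is a nonempty compact convex subset of $\R^D$. By the Kiefer--Wolfowitz theorem \cite{KW}, the polynomials have a basis in which coefficient vectors satisfy
\begin{equation}\label{eq:basis}
\textstyle\sup_{x\in\cX}|\omega(x)|\le|\omega|\le\sqrt{D}\,\sup_{x\in\cX}|\omega(x)|.
\end{equation}
We use these coordinates throughout.

\section{The Proposed Algorithm}\label{sec:alg}

As in \cite{ZHG}, each iteration makes one policy update and one parameter update. No dynamic program is solved inside the loop.

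{\bf Policy Improvement Step.} Given $w_k=(\theta_k,\Omega_k)$ and $\pi_k$, and using only the observations read so far, we obtain $\widehat Q_k$ with $\|\widehat Q_k-Q^{\pi_k}_{w_k}\|_\infty\le\eapp$. The new policy is
\begin{equation}\label{eq:pi}
\pi_{k+1}(s)=\arg\max_{x\in\cX}\ \{\ip{x,\widehat Q_k(s)}-\Omega_k(x)\}.
\end{equation}
This is a strongly concave problem in $m$ variables, solved at the states where the policy is queried.

{\bf Reward and Shock Update Step.} Write $\pi=\pi_{k+1}$ and read $(s_k,a_k)$. For each action $a$, simulate $n$ paths from $(s_k,a)$ under $\pi$. Stop each at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, and average the linear functionals
\[
v\mapsto H\big(\phi(s_T,a_T)^\top\vartheta-1_{\{T\ge1\}}\,\omega(\pi(s_T))\big).
\]
The average is unbiased for $\Psi^\pi v(s_k,a)$. Substituting it into \eqref{eq:R} gives an estimate $\widehat R_kv$ of $R^\pi v(s_k)$. Define $g_k\in\R^D$ by
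\begin{equation}\label{eq:g}
\ip{g_k,v}=\ip{e_{a_k}-\pi_{k+1}(s_k),\widehat R_kv}.
\end{equation}
With a step size $\eta$ and $|v|_\Gamma^2=v^\top\Gamma v$, the update is
\begin{equation}\label{eq:ons}
\Gamma_{k+1}=\Gamma_k+\eta^2g_kg_k^\top,\qquad
w_{k+1}=\arg\min_{w\in\cW}\ \big|w-w_k-\eta\Gamma_{k+1}^{-1}g_k\big|_{\Gamma_{k+1}} .
\end{equation}

\begin{algorithm}[h]
\caption{Single-Loop Estimation with Unknown Shocks}\label{alg}
\begin{algorithmic}
\State {\bf Input:} any $w_0\in\cW$, any policy $\pi_0$, and a step size $\eta$. Set $\Gamma_0=I$.
\For{$k=0,\dots,n-1$}
\State {\bf Policy Evaluation:} compute $\widehat Q_k$.
\State {\bf Policy Improvement:} define $\pi_{k+1}$ by \eqref{eq:pi}.
\State {\bf Sampling:} read $(s_k,a_k)$, run the simulations, and form $g_k$ by \eqref{eq:g}.
\State {\bf Parameter Update:} compute $\Gamma_{k+1}$ and $w_{k+1}$ by \eqref{eq:ons}.
\EndFor
\State {\bf Output:} $\widehat w=(\widehat\theta,\widehat\Omega)=\frac1n\sum_{k<n}w_k$.
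\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} uses $n$ policy evaluations, $O(mHn^2)$ simulated transitions in expectation, and $n$ convex projections in $\R^D$. The projections do not involve $\cS$. As in \cite{ZHG}, the cost of one policy evaluation depends on the application. On a finite state space it is one linear solve.

\section{Theoretical Analysis}\label{sec:theory}

Throughout, $C$ denotes a constant bounded by a fixed polynomial in $H$, $m$, $1/c$, $1/\ell$ and $L$. It does not depend on $\cS$, $P$, $\rho$, $p$, $N$ or $n$. Put
\[
\cE_n=\frac{D\log n}{n}+\alpha_N^2+\eapp^2 .
\]
The noise in the update is controlled by the following stability property.

\begin{lemma}\label{lem:stab}
Suppose Assumptions \ref{as:r} and \ref{as:s} hold, and let $\pi$ be any policy.
\begin{enumerate}
\item[(a)] If $w\in\Theta\times\mathcal C(\ell,L)$, then $\|\cR^\pi_w-\cR^{\rm E}_w\|\le C\|\pi-\pE\|$.
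\item[(b)] If $\pi$ and $\pE$ take values in a convex set $\mathcal Y\subset\cX$, then
$\|R^\pi v-Rv\|\le C(|\vartheta|+\|\omega\|_{C^2(\mathcal Y)})\|\pi-\pE\|$.
\end{enumerate}
\end{lemma}

Our main result bounds the error in the choice probabilities, the welfare loss under the true preferences, and the error in the parameters. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:r} and \ref{as:s} hold. There is a step size $\eta$, depending only on $H,m,c,\ell,L$, such that for all $2\le N\le n$ and every initialization,
\begin{equation}\label{eq:main}
\E\|\pi_{\widehat w}-\pE\|^2+\E\big[J_{w^*}(\pE)-J_{w^*}(\pi_{\widehat w})\big]+\E\|R(\widehat w-w^*)\|^2\ \le\ C\,\cE_n .
\end{equation}
\end{theorem}

No identification condition is needed. The third term is the natural parameter error in this generality, because $R(w-w^*)=\cR^{\rm E}_w$ vanishes exactly when $w$ generates the observed behavior.

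\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, the following hold for large $n$.
\begin{enumerate}
\item[(i)] If $\Omega^*$ is in the H\"older class $C^{\beta+1}(\cX)$ with $\beta>1$, and $N=\lceil(n/\log n)^{1/(2\beta+m)}\rceil$, then
\[
\cE_n=O\big(p\log n/n+(\log n/n)^{2\beta/(2\beta+m)}+\eapp^2\big),
\]
uniformly over bounded subsets of that class.
\item[(ii)] If $\Omega^*$ is real analytic near $\cX$ and $N=\lceil\log^2n\rceil$, then $\cE_n=O((p+\log^{2m}n)\log n/n+\eapp^2)$.
\item[(iii)] If $\|Rv\|\ge\kappa|\vartheta|$ for all $v$ with $\omega\in C^2(\cX)$, then $\E|\widehat\theta-\theta^*|^2\le C\cE_n/\kappa^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The polynomial approximants of Fact (F2) in Appendix~\ref{app:aux} converge in $C^2$, so they belong to $\mathcal C(\ell,L)$ for large $N$. Hence $\alpha_N=O(N^{-\beta})$ in case (i), and $\alpha_N$ is exponentially small in $N$ in case (ii). Part (iii) follows from the last term of \eqref{eq:main}.
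\end{proof}

Case (ii) includes logit, probit with any nonsingular covariance, and any shock with an independent nondegenerate Gaussian component, since $G$ is then analytic. For these models the rate is parametric up to logarithms, although the algorithm is not told the family. The next result shows that case (i) is sharp. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $\gamma$, $m$ and $\beta>1$. There are positive constants $c,\ell,L,L_\beta,c_0$, depending only on $m$ and $\beta$, with the following property. For $p\le n$ and every estimator $\widehat\pi$ that knows $P,r_0,\phi$, some model satisfying Assumptions \ref{as:r} and \ref{as:s} and $\|\Omega^*\|_{C^{\beta+1}(\cX)}\le L_\beta$ has
\[
\E\|\widehat\pi-\pE\|^2\ge c_0\big(p/n+n^{-2\beta/(2\beta+m)}\big).
\]
If $\beta\ge m$, the cost $\Omega^*$ of this model can be taken to come from shocks with a positive density.
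\end{theorem}

{\bf Remark.} The dimension in the exponent is the number of actions minus one. A regression of actions on states would have the dimension of the state in its place, and would need smoothness in the state. Here $r_0$, $\phi$ and $P$ need only be measurable.

\section{The Identified Case: Recovery, Transfer and Inference}\label{sec:id}

Let $\nu$ be the distribution of the vector $\pE(s)$ when $s\sim\dE$. Let $W^{1,2}(\nu)$ be the completion of the polynomials under the norm $(\int\omega^2+|\nabla\omega|^2\,d\nu)^{1/2}$. Adding a constant to $\omega$ does not change $R^\pi v$, so in this section we normalize $\int\omega\,d\nu=0$. Let $\cK$ be the space of such directions $v=(\vartheta,\omega)$, with $\|v\|_\cK=|\vartheta|+\|\omega\|_{W^{1,2}(\nu)}$.

\begin{assumption}[Identification]\label{as:id}
(a) The measure $\nu$ is concentrated on a relatively open convex subset $\cO$ of the simplex. For some $\tau\ge0$, its density lies between two positive multiples of ${\rm dist}(x,\partial\cO)^\tau$. (b) The only $v\in\cK$ with $Rv=0$ is $v=0$.
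\end{assumption}

Part (a) concerns an $m$-dimensional distribution and lets its density vanish at the boundary. Part (b) is qualitative. If it fails for a smooth $v$, then $w^*+tv$ generates the same data as $w^*$ for all small $t$.

For an example, let $s=(y,z)$, where $z\in\R^m$ is drawn afresh each period from a density that is positive on an open set and zero elsewhere. Suppose that $z$ enters only through $r_0(s,a)=z_a$ for $a\le m$. Then $Rv=0$ forces $\nabla\omega$ to be constant on the range of $\pE(y,\cdot)$. If these ranges share a point, $\omega$ is affine. Part (b) then reduces to the usual rank condition for a model with known shocks and action-specific intercepts.

Call $(\cS',P',r_0',\phi')$ an \emph{admissible environment} if it satisfies Assumption~\ref{as:r} and the agent's choice probabilities $\pi'_{w^*}$ in it take values in $\cO$. Its states need not have been observed.

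\begin{theorem}\label{thm:transfer}
In the setting of Theorem \ref{thm:main}, suppose Assumption \ref{as:id} holds. There is a constant $C'$, which depends on the model but not on $n$ or $N$, such that
\begin{align*}
\E\big[|\widehat\theta-\theta^*|^2+\|\nabla\widehat\Omega-\nabla\Omega^*\|_{L^2(\nu)}^2\big]&\le C'\cE_n,\\
\E\sup_{s\in\cS'}|\pi'_{\widehat w}(s)-\pi'_{w^*}(s)|^2&\le C'N^{2(m+\tau)}\cE_n
\end{align*}
for every admissible environment.
\end{theorem}

One more step removes the nonparametric term from the error in $\theta$. Run Alg.~\ref{alg} on the first $\lceil n/\log n\rceil$ observations. Put $\widehat\pi=\pi_{\widehat w}$ and $\widehat M(s)=\nabla^2\widehat\Omega(\widehat\pi(s))^{-1}$. Write $\ip{z,z'}_{x}=\sum_az_az'_a/x_a$ and $|z|^2_x=\ip{z,z}_x$. Let $\cK_N$ consist of the directions whose $\omega$ is a polynomial of degree at most $N$, modulo constants. On the remaining observations compute
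\begin{equation}\label{eq:wls}
(\widetilde\vartheta,\widetilde\omega)\in\arg\min_{v\in\cK_N}\sum_k\big|e_{a_k}-\widehat\pi(s_k)-\widehat M(s_k)R^{\widehat\pi}v(s_k)\big|^2_{\widehat\pi(s_k)},
\qquad\widetilde\theta=\widehat\theta+\widetilde\vartheta .
\end{equation}
This requires one dynamic program and $D$ policy evaluations, which we take to be exact.

Let $M(s)=\nabla^2\Omega^*(\pE(s))^{-1}$. By the envelope theorem, the derivative of $\pi_w$ at $w^*$ in a smooth direction $v$ is $MRv$. The Fisher information of the likelihood of actions given states is therefore $\mathcal I(v)=\E|MRv|^2_{\pE}$. The semiparametric information bound for $\theta$ in this conditional model is the matrix $\Sigma$ defined by
\[
b^\top\Sigma b=\sup_{0\ne v\in\cK}(b^\top\vartheta)^2/\mathcal I(v),\qquad b\in\R^p .
\]

\begin{theorem}\label{thm:eff}
Fix a model satisfying Assumptions \ref{as:r}--\ref{as:id}, with $\Omega^*\in C^{\beta+1}(\cX)$ and $\beta>2m+2+\tau$. Let $\eapp\le n^{-1/2}$ and $N=\lceil n^\zeta\rceil$, where $\frac1{2\beta}<\zeta<\frac1{2(2m+2+\tau)}$. Then $\Sigma$ is finite, and
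\[
\sqrt n\,(\widetilde\theta-\theta^*)\ \xrightarrow{d}\ \mathcal N(0,\Sigma).
\]
The $\theta$-block of the inverse of the averaged Gram matrix in \eqref{eq:wls} is consistent for $\Sigma$.
\end{theorem}

Theorems \ref{thm:transfer} and \ref{thm:eff} are proved in Appendices \ref{app:transfer} and \ref{app:eff}. One-step corrections are classical. They need a sufficiently accurate starting point, which Theorem~\ref{thm:main} supplies on any state space.

\section{The Offline Setting}\label{sec:off}

The authors of \cite{ZHG} ask how the estimation of unknown dynamics affects the estimated reward. We show that without restrictions on $P$ no dimension-free guarantee is possible, even when the shocks are known. The mixture argument is in the spirit of \cite{RobinsRitov}.

\begin{theorem}\label{thm:off}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For every $n$ there is a family of models with $2n^2$ states, two actions, standard Gumbel shocks and $p=1$, in which $\theta$ is identified although $P$ is unknown. Every estimator based on $n$ consecutive transitions has $\E|\widehat\theta-\theta|\ge c_\gamma$ on some member of the family.
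\end{theorem}

\begin{proof}
The state is $(j,y)\in\{1,\dots,n^2\}\times\{0,1\}$, with $y=0$ initially. The reward is $\theta1_{\{a=1\}}+y/2$, where $|\theta|\le1/2$. The coordinate $j$ is drawn uniformly in each period. The next value $y'$ is Bernoulli$(u_j)$ after action 1 and is zero after action 2. Action 1 is then chosen with probability $\sigma(\theta+\gamma u_j/2)$, where $\sigma$ is the logistic function. The law of $(a,y')$ at any single $j$ determines $u_j$ and $\theta$.

Under the first hypothesis, $\theta=0$ and the $u_j$ are independent copies of $u$, uniform on $\{1/4,3/4\}$. Put $\bar\sigma=\E\sigma(\gamma u/2)$ and $\bar u=\E[u\,\sigma(\gamma u/2)]/\bar\sigma$. Under the second hypothesis, every $u_j$ equals $\bar u$ and $\theta=\bar\theta:=\sigma^{-1}(\bar\sigma)-\gamma\bar u/2$. Since $\sigma$ is increasing, and concave on $(0,\infty)$, we have $1/2<\bar u<3/4$ and $1/2<\bar\sigma<\sigma(\gamma/4)$. Hence $-1/2<\bar\theta<0$.

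The outcome of a first visit to $j$ has the same law under both hypotheses. With probability at least $1/2$ no $j$ repeats among the $n$ decisions. The two laws of the data are thus within $1/2$ in total variation, and one of the two risks is at least $|\bar\theta|/4$.
\end{proof}

If $P$ were known, this family would be a one-parameter logit model, estimable at rate $n^{-1/2}$ whatever the number of states.

\section{Conclusions}

Given a simulator and a policy evaluation routine, the structural estimation of an MDP does not require the shock distribution. A single-loop algorithm converges globally at a near-optimal rate that is free of the state space. Under identification and smoothness, it also leads to efficient inference on the reward.

The results assume linear rewards, a known discount factor, and shocks that are independent over time. The constants deteriorate as choice probabilities approach zero, and we have not tested the method numerically. Serially correlated shocks remain the main open case.

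\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

We use the following known facts. Here $K\subset\R^m$ is bounded and convex with nonempty interior.
\begin{enumerate}
\item[(F1)] \emph{Markov's inequality} \cite{Wil}. A polynomial $f$ of degree at most $N$ satisfies $\sup_K|\nabla f|\le4N^2\sup_K|f|/{\rm width}(K)$.
\item[(F2)] \emph{Polynomial approximation} \cite{BBL,Siciak}. If $f\in C^{\beta+1}(\overline K)$ with $\beta>1$, there are polynomials $f_N$ of degree at most $N$ with $\|f-f_N\|_{C^j}\le C_{K,\beta}N^{j-\beta-1}\|f\|_{C^{\beta+1}}$ for $j\le2$. If $f$ is real analytic near $\overline K$, these errors decay exponentially in $N$.
\item[(F3)] \emph{Weighted Rellich theorem} \cite[\S19]{OK}. Under Assumption~\ref{as:id}(a), the embedding of $W^{1,2}(\nu)$ into $L^2(\nu)$ is compact.
\item[(F4)] \emph{Matrix Chernoff bound} \cite{Tropp}. Consider $n$ i.i.d.\ positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $B$. For $t\le1$, their average differs from $I$ by more than $t$ in norm with probability at most $2De^{-nt^2/(3B)}$.
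\end{enumerate}

\begin{lemma}\label{lem:T}
Under Assumption \ref{as:s}, the operator $\mathsf T=\gamma P(I-\gamma\PE)^{-1}$ satisfies $\|\mathsf Tf\|\le2Hc^{-1/2}\|f\|$, where $\mathsf Tf(s)$ is viewed as a vector indexed by actions.
\end{lemma}

\begin{proof}
Since $\gamma\dE\PE\le\dE$, Jensen's inequality gives $\|\gamma\PE f\|\le\sqrt\gamma\|f\|$. Hence $(I-\gamma\PE)^{-1}$ has norm at most $1/(1-\sqrt\gamma)\le2H$. Also $\sum_a(Pf(s,a))^2\le c^{-1}\PE(f^2)(s)$, so $\|\gamma Pf\|\le c^{-1/2}\|f\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
By \eqref{eq:pd},
\begin{equation}\label{eq:diff}
\cR^\pi_w-\cR^{\rm E}_w=-\Pi\mathsf Th+\nabla\Omega(\pE)-\nabla\Omega(\pi).
\end{equation}
We have $\|Q^\pi_w\|_\infty\le H(1+L)$, so \eqref{eq:h} gives $|h|\le C|\pi-\pE|$ pointwise. Lemma~\ref{lem:T} and the bound on $\nabla^2\Omega$ prove (a). For (b), repeat the argument with reward $\phi^\top\vartheta$ and cost $\omega$. Convexity of the cost was not used.
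\end{proof}

The next lemma is the standard bound for approximate policy iteration; its entropy version is in \cite{ZHG}.

\begin{lemma}\label{lem:track}
Let $u_k=\|V_{w_k}-V^{\pi_k}_{w_k}\|_\infty+\eapp$. Then
\begin{gather*}
\|\widehat Q_k-Q_{w_k}\|_\infty+\|\widehat Q_k-Q^{\pi_{k+1}}_{w_k}\|_\infty\le Cu_k,\\
\sum_{k<n}u_k^2\le C\Big(1+n\eapp^2+\sum_{k<n}|w_{k+1}-w_k|^2\Big).
\end{gather*}
\end{lemma}

\begin{proof}
Fix the parameter $w_k$. Let $\mathcal B$ be the Bellman optimality operator and $\mathcal B'$ the evaluation operator of $\pi_{k+1}$. Let $V$ and $V'$ be the values of $\pi_k$ and $\pi_{k+1}$. By \eqref{eq:pi}, $\mathcal B'V\ge\mathcal BV-2\eapp\ge V-2\eapp$. Iterating gives $V'\ge V-2H\eapp$, and hence $V'=\mathcal B'V'\ge\mathcal BV-2H\eapp$. Therefore
\[
\|V_{w_k}-V'\|_\infty\le\gamma\|V_{w_k}-V\|_\infty+2H\eapp,
\]
which implies the first claim. By \eqref{eq:basis}, changing the parameter by $v$ changes every value function by at most $2H|v|$. Thus $u_{k+1}\le\gamma u_k+3H\eapp+4H|w_{k+1}-w_k|$. Young's convolution inequality and $u_0\le C+\eapp$ give the second claim.
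\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $w^\circ=(\theta^*,\Omega^\circ)\in\cW$ attain $\alpha_N$. Put $v_k=w^\circ-w_k$ and $\delta_k=\|\pi_{k+1}-\pE\|$. Let $\E_k$ denote expectation given everything computed before $(s_k,a_k)$ is read.

\subsection{Pathwise Bounds}

Let $\lambda_k=\eta^2g_k^\top\Gamma_{k+1}^{-1}g_k$. The projection in \eqref{eq:ons} is nonexpansive and $\Gamma_{k+1}\succeq I$, so
\[
|v_{k+1}|^2_{\Gamma_{k+1}}\le|v_k|^2_{\Gamma_k}+\eta^2\ip{g_k,v_k}^2-2\eta\ip{g_k,v_k}+\lambda_k,
\qquad |w_{k+1}-w_k|^2\le\lambda_k .
\]
Moreover $\lambda_k=1-\det\Gamma_k/\det\Gamma_{k+1}\le\log(\det\Gamma_{k+1}/\det\Gamma_k)$. By \eqref{eq:basis} and (F1), $|g_k|\le CN^2$ and $|v_0|^2\le CD$. For $\eta\le1$ it follows that $\sum_k\lambda_k\le CD\log n$. Summing, and using Lemma~\ref{lem:track}, we get
\begin{equation}\label{eq:path}
\sum_{k<n}\big(2\eta\ip{g_k,v_k}-\eta^2\ip{g_k,v_k}^2\big)\le CD\log n,
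\qquad\sum_{k<n}u_k^2\le Cn\cE_n .
\end{equation}

\subsection{Drift and Variance}

Write $\pi=\pi_{k+1}$. Since the residual is affine in the parameter,
\begin{equation}\label{eq:split}
R^\pi v_k=\cR^\pi_{w^*}-\cR^\pi_{w_k}+R^\pi(w^\circ-w^*).
\end{equation}
The last term is at most $C\alpha_N$ pointwise. For the first term, Lemmas \ref{lem:key} and \ref{lem:stab}(a) give
\[
\E_k\ip{\pE-\pi,\cR^\pi_{w^*}}\ge\ell\delta_k^2,\qquad\|\cR^\pi_{w^*}\|\le C\delta_k .
\]

For the second term, the first-order condition of \eqref{eq:pi} gives $\ip{\pE-\pi,\widehat Q_k-\nabla\Omega_k(\pi)}\le0$ at each state. By Lemma~\ref{lem:track}, $\E_k\ip{\pE-\pi,\cR^\pi_{w_k}}\le C\delta_ku_k$. We also have the pointwise bound
\begin{equation}\label{eq:bdry}
|\cR^\pi_{w_k}(s)|\le C\big(u_k+|\pi(s)-\pE(s)|\big).
\end{equation}
Indeed, if $\pi(s)$ is in the relative interior of $\cX$, then $\Pi\widehat Q_k(s)=\nabla\Omega_k(\pi(s))$ and Lemma~\ref{lem:track} applies. Otherwise $|\pi(s)-\pE(s)|\ge c$, while the left side is at most $C$.

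Given $s_k$, the simulation error in $\widehat R_kv_k$ is independent of $a_k$. It has mean zero and second moment at most $C/n$. Combining these bounds with \eqref{eq:g} and \eqref{eq:split}, we find a constant $C_1$ of the same type as $C$ such that
\begin{align*}
\E_k\ip{g_k,v_k}&\ge\ell\delta_k^2-C\delta_k(u_k+\alpha_N)\ge\tfrac34\ell\delta_k^2-C_1(u_k^2+\alpha_N^2),\\
\E_k\ip{g_k,v_k}^2&\le C_1(\delta_k^2+u_k^2+\alpha_N^2+1/n).
\end{align*}
Choose $\eta=\min\{1,\ell/(2C_1)\}$. Taking expectations in \eqref{eq:path} yields
\begin{equation}\label{eq:avg}
\frac1n\sum_{k<n}\E(\delta_k^2+u_k^2)\le C\cE_n .
\end{equation}

\subsection{The Averaged Iterate}

Let $w\in\cW$ and $f_s(x)=\ip{x,Q_w(s)}-\Omega(x)$. Equation \eqref{eq:pd} with $\pi=\pi_w$ shows that the function in \eqref{eq:F} equals $F(w)=H\,\E_{s\sim\dE}[f_s(\pi_w(s))-f_s(\pE(s))]$. Hence
\begin{equation}\label{eq:sand}
\tfrac\ell2\|\pi_w-\pE\|^2\le F(w)\le C\|\pi_w-\pE\|^2 .
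\end{equation}
The lower bound is strong concavity. The upper bound follows from smoothness when $\pi_w(s)$ is interior, and from $|\pi_w(s)-\pE(s)|\ge c$ otherwise.

The maximizer in \eqref{eq:pi} is $1/\ell$-Lipschitz in the action values. By Lemma~\ref{lem:track}, $|\pi_{w_k}-\pi_{k+1}|\le Cu_k$, and so $F(w_k)\le C(\delta_k^2+u_k^2)$. Since $F$ is convex, \eqref{eq:avg} and \eqref{eq:sand} give $\E\delta^2\le C\cE_n$, where $\widehat\pi=\pi_{\widehat w}$ and $\delta=\|\widehat\pi-\pE\|$.

By Lemmas \ref{lem:key} and \ref{lem:stab}(a), the welfare loss is at most $H\delta\|\cR^{\widehat\pi}_{w^*}\|\le C\delta^2$. Finally, the argument for \eqref{eq:bdry} gives $\|\cR^{\widehat\pi}_{\widehat w}\|\le C\delta$. Lemma~\ref{lem:stab}(a) then gives $\|R(\widehat w-w^*)\|=\|\cR^{\rm E}_{\widehat w}\|\le C\delta$. This proves \eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

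It suffices to obtain each term separately. In both constructions the state is drawn uniformly in every period, independently of the action, so continuation values do not affect choices. We use Assouad's lemma \cite[Theorem 2.12]{Tsy} in the following form. Let models be indexed by $\{\pm1\}^J$, with each sign affecting $\pE$ only on its own cell of states. Suppose that flipping one sign changes $\pE$ by at least $t$ in squared norm, and changes the law of the data by a bounded Kullback--Leibler divergence. Then the maximal risk is at least a constant times $Jt$. Choice probabilities below are bounded away from zero, so the divergence is at most a constant times $n$ times the squared change in $\pE$.

For the first term, take $p$ states, Gumbel shocks, $r_0=0$, $\phi(j,a)=e_j1_{\{a=1\}}$ and $\Theta=[-1,1]^p$. Let $\theta_j=\pm\sqrt{p/n}$. Then $J=p$ and $t\asymp1/n$.

For the second term, take $\cS=[0,1]^m$, $\phi=0$, $r_0(s,a)=s_a$ for $a\le m$, and $r_0(s,m+1)=0$. Normalize the last action value to zero, and let $G_0(q)=\log(1+\sum_{a\le m}e^{q_a})$. Split the cube into cells of side $h=1/\lceil n^{1/(2\beta+m)}\rceil$ with corners $q^j$. For a nonzero smooth $\psi$ supported in $(0,1)^m$ and signs $\sigma_j$, put
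\[
G_\sigma=G_0+\psi_\sigma,\qquad\psi_\sigma(q)=c_1h^{\beta+1}\sum_j\sigma_j\psi\big((q-q^j)/h\big).
\]
For small $c_1$, each $G_\sigma$ is strictly convex, and its Hessian is uniformly positive definite on the cube. Its gradient is a diffeomorphism onto the open simplex that agrees with $\nabla G_0$ off the cube. The $\psi_\sigma$ are uniformly bounded in $C^{\beta+1}$. By the inverse function theorem, the conjugates of the $G_\sigma$ satisfy the required bounds uniformly. The first $m$ choice probabilities are $\nabla G_\sigma(s)$. Thus $J=h^{-m}$ and $t\asymp h^{2\beta+m}\asymp1/n$, which gives the bound $h^{2\beta}$.

It remains to realize $G_\sigma$ by shocks when $\beta\ge m$. Let $\chi(q)=\max(q_1,\dots,q_m,0)$. Then $G_0=\chi*f$, where $f$ is the positive continuous density of $(\epsilon(m+1)-\epsilon(a))_{a\le m}$ under centered Gumbel shocks. We have $\sum_a\partial_a\chi=1-\prod_a1_{\{q_a<0\}}$. The operator $\mathcal L=(-1)^{m-1}\partial_1\cdots\partial_m\sum_a\partial_a$ therefore maps $\chi$ to the Dirac mass at zero, and $G_\sigma=\chi*(f+\mathcal L\psi_\sigma)$. The function $\mathcal L\psi_\sigma$ is supported in the cube, integrates to zero, and is $O(c_1h^{\beta-m})$. For small $c_1$, $f+\mathcal L\psi_\sigma$ is thus a positive density for the shock differences. Taking $\epsilon(m+1)$ to be an independent standard normal completes the construction. \hfill$\blacksquare$

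\section{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

In this appendix and the next, $\lesssim$ hides constants that may depend on the model.

{\bf Identification implies stability.} We have $\Psi^{\pE}v=\phi^\top\vartheta+\mathsf T(\ip{\pE,\phi^\top\vartheta}-\omega(\pE))$. By Lemma~\ref{lem:T}, $\|\Psi^{\pE}v\|\lesssim|\vartheta|+\|\omega\|_{L^2(\nu)}$. So $R$ is bounded on $\cK$, and \eqref{eq:R} gives
\begin{equation}\label{eq:gard}
\|v\|_\cK\lesssim\|Rv\|+|\vartheta|+\|\omega\|_{L^2(\nu)} .
\end{equation}
Suppose $\|v_j\|_\cK=1$ and $\|Rv_j\|\to0$. By (F3), a subsequence converges in $\R^p\times L^2(\nu)$. By \eqref{eq:gard} it is Cauchy in $\cK$. Its limit has norm one and lies in the kernel of $R$, contrary to Assumption~\ref{as:id}(b). Hence
\begin{equation}\label{eq:well}
\|v\|_\cK\lesssim\|Rv\|\lesssim\|v\|_\cK .
\end{equation}
Together with Theorem~\ref{thm:main}, this proves the first claim.

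{\bf Uniform bounds for polynomials.} Let $f$ have degree at most $N$. By (F1), $|f|\ge\frac12\sup_\cO|f|$ on the part of $\cO$ within distance of order $N^{-2}$ of a maximizer. By convexity, this part contains a ball of radius of order $N^{-2}$, so its $\nu$-measure is $\gtrsim N^{-2(m+\tau)}$. Let $\cO^+$ be the $N^{-2}$-neighborhood of $\cO$. Taylor's formula and repeated use of (F1) give $\sup_{\cO^+}|f|\lesssim\sup_\cO|f|$. Therefore
\begin{equation}\label{eq:inv}
\sup_{\cO^+}|f|\lesssim N^{m+\tau}\|f\|_{L^2(\nu)},\qquad\sup_{\cO^+}|\nabla f|\lesssim N^{m+\tau+2}\|f\|_{L^2(\nu)} .
\end{equation}
Apply this to the coordinates of $\nabla(\widehat\Omega-\Omega^\circ)$. It shows that
\begin{equation}\label{eq:Z}
Z:=|\widehat\theta-\theta^*|+\sup_\cO|\nabla\widehat\Omega-\nabla\Omega^*|\quad\text{satisfies}\quad\E Z^2\lesssim N^{2(m+\tau)}\cE_n .
\end{equation}

{\bf Transfer.} Work in an admissible environment, and put $\pi=\pi'_{w^*}$. On $\cO$, the function $\widehat\Omega-\Omega^*$ is within $2Z$ of a constant. Hence $|\cR^\pi_{\widehat w}|=|R^\pi(\widehat w-w^*)|\le CZ$ at every state. Under $\widehat w$, a one-period deviation from $\pi$ therefore gains at most $CZ$, by concavity. It follows that $\|Q_{\widehat w}-Q^\pi_{\widehat w}\|_\infty\le CZ$. Strong concavity now gives
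\begin{equation}\label{eq:sup}
|\pi'_{\widehat w}(s)-\pi(s)|\le\ell^{-1}\big|\Pi Q_{\widehat w}(s)-\nabla\widehat\Omega(\pi(s))\big|\le CZ .
\end{equation}
With \eqref{eq:Z}, this proves the second claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

Because $\pE\ge2c$ and $\gamma\dE\PE\le\dE$, any given $\dE$-null set is reached with probability zero from almost every state, under every action. After deleting countably many null sets, we may assume that $\pE(s)\in\cO$ for all $s$. The sampled environment is then admissible.

Let $\Omega^\circ$ now be the approximant from (F2), and put $v^\circ=(\theta^*,\Omega^\circ)-\widehat w\in\cK_N$. Define $\varepsilon=N^{m/2}n^{-1/2}\log n$ and $\Lambda=N^{m+\tau+2}$. The conditions on $\beta$ and $\zeta$ give
\begin{equation}\label{eq:rates}
\Lambda\varepsilon\to0,\qquad\Lambda\varepsilon^2+N^{1-\beta}\varepsilon+N^{-\beta}=o(n^{-1/2}).
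\end{equation}

{\bf The first stage.} Let $\delta=\|\widehat\pi-\pE\|$ and $\delta_\infty=\sup_s|\widehat\pi(s)-\pE(s)|$. Theorem~\ref{thm:main} and \eqref{eq:well}--\eqref{eq:sup} give
\begin{gather*}
\delta+\|v^\circ\|_\cK=O_P(\varepsilon),\qquad\delta_\infty=O_P(N^{-2}\Lambda\varepsilon),\\
\sup_{\cO^+}|\nabla^2\widehat\Omega-\nabla^2\Omega^*|=O_P(\Lambda\varepsilon+N^{1-\beta}).
\end{gather*}
With probability tending to one, $\widehat\pi$ takes values in $\cO^+$, which lies in the interior of $\cX$. On this event $\cR^{\widehat\pi}_{\widehat w}=0$. Also $\widehat M\to M$ uniformly in probability.

{\bf Linearization.} Apply \eqref{eq:diff} at $w^*$ with $\pi=\widehat\pi$:
\[
R^{\widehat\pi}(w^*-\widehat w)=\cR^{\widehat\pi}_{w^*}=-\Pi\mathsf Th+\nabla\Omega^*(\pE)-\nabla\Omega^*(\widehat\pi).
\]
The second form of $h$ in \eqref{eq:h} and Lemma~\ref{lem:stab}(a) give $\|h\|\lesssim\delta_\infty\delta$. Since $\nabla^2\Omega^*$ is Lipschitz, the difference of gradients equals $\nabla^2\widehat\Omega(\widehat\pi)(\pE-\widehat\pi)$ up to an error of norm $O_P((\Lambda\varepsilon+N^{1-\beta})\varepsilon)$. Replacing $w^*-\widehat w$ by $v^\circ$ costs $O(N^{-\beta})$. By \eqref{eq:rates},
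\begin{equation}\label{eq:lin}
\pE-\widehat\pi=\widehat MR^{\widehat\pi}v^\circ+\xi,\qquad\|\xi\|=o_P(n^{-1/2}).
\end{equation}

{\bf The Gram matrix.} Let $n'\sim n$ be the size of the second sample, and let $\mathcal I_n(v)$ be the average of $|\widehat MR^{\widehat\pi}v|^2_{\widehat\pi}$ over it. By Lemma~\ref{lem:stab}(b) and \eqref{eq:inv}, uniformly over $v\in\cK_N$,
\[
\|R^{\widehat\pi}v-Rv\|\lesssim\Lambda\delta\|v\|_\cK=o_P(1)\|v\|_\cK,\qquad\sup_s|R^{\widehat\pi}v(s)|\lesssim N^{m+\tau}\|v\|_\cK .
\]
By \eqref{eq:well}, $\mathcal I(v)\asymp\|v\|^2_\cK$; in particular $\Sigma$ is finite. Given the first sample, the mean of $\mathcal I_n(v)$ is therefore $(1+o_P(1))\mathcal I(v)$. Since $N^{2(m+\tau)}\log n=o(n)$, (F4) gives
\begin{equation}\label{eq:gram}
\mathcal I_n(v)=(1+o_P(1))\,\mathcal I(v)\quad\text{uniformly over }v\in\cK_N .
\end{equation}

{\bf The limit.} Fix $b\ne0$. Let $v_b\in\cK_N$ represent the functional $v\mapsto b^\top\vartheta$ in the inner product of $\mathcal I_n$, and put $z=\widehat MR^{\widehat\pi}v_b$. By \eqref{eq:gram} and the density of $\bigcup_N\cK_N$ in $\cK$,
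\[
\mathcal I_n(v_b)=\sup_{0\ne v\in\cK_N}\frac{(b^\top\vartheta)^2}{\mathcal I_n(v)}\ \xrightarrow{P}\ b^\top\Sigma b .
\]
This proves that the variance estimate is consistent. The normal equations of \eqref{eq:wls} and \eqref{eq:lin} give
\[
b^\top(\widetilde\theta-\theta^*)=\frac1{n'}\sum_k\ip{z(s_k),\,e_{a_k}-\pE(s_k)+\xi(s_k)}_{\widehat\pi(s_k)} .
\]
The contribution of $\xi$ is $o_P(n^{-1/2})$, by the Cauchy--Schwarz inequality and the independence of the two samples. Given the first sample and the states $s_k$, the remaining summands are independent and centered. They are bounded by $O_P(N^{m+\tau})=o_P(\sqrt n)$. Since $\sum_az_a=0$ and $\delta_\infty\to0$ in probability, the $k$th summand has variance $(1+o_P(1))|z(s_k)|^2_{\widehat\pi(s_k)}$, uniformly in $k$. Their average variance thus converges to $b^\top\Sigma b$. The Lindeberg theorem and the Cram\'er--Wold device complete the proof. \hfill$\blacksquare$

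\end{document}
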